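# Outliers in Vector Autoregressions: A Lag- and Dimension-Free Contamination Rate and a Low-Degree Barrier to Attaining It

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Vector Autoregression (VAR) of order $p$, one outlier enters $p+1$ regression rows. Methods that downweight rows therefore lose their guarantees once a fraction $1/p$ of the stream is contaminated. We determine what outliers really cost. Take a centered stationary $d$-dimensional stream with sub-Gaussian Lipschitz concentration, and let an adversary replace a fraction $\varepsilon$ of $n\ge 2p$ observations. The minimax Frobenius error for all autocovariances up to lag $p$, capped at one, has order $\min\{1,\sqrt{d^2(p+1)/n}+\varepsilon\log(e/\varepsilon)\}$. The contamination term involves neither $d$ nor $p$. This gives a robust posterior for well-conditioned VARs and an on-line changepoint test, but neither is computationally efficient. We then prove a barrier to efficiency. For any fixed $\varepsilon>0$ and $q$, and large $d$ and $p$, outliers can hide a Gaussian VAR whose coefficient norm grows like a power of $\min(d,p)$: no polynomial of degree $d^{1/4}$ in $d^q$ observations separates it from white noise. A similar bound holds for statistical queries.

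## 1 Introduction

Knoblauch, Jewson and Damoulas [1] made on-line changepoint (CP) detection robust through General Bayesian Inference (GBI) [2] with $\beta$-divergences. Their goal was inference that is robust, scalable and applicable to multivariate dependent data, and their main multivariate application fits VARs to 29 air pollution stations. Later work made robust CP detection conjugate and much faster [3].

Dependence raises a difficulty that a bound on the influence of one response does not address. An outlier at time $t$ is also a regressor at times $t+1,\dots,t+p$, so one outlier in every $p$ observations contaminates all rows. Estimating each lag separately avoids this breakdown, but the errors then add up to order $\varepsilon\sqrt p$. For independent Gaussian data, the cost of outliers is free of the dimension and can be attained, up to logarithms, in polynomial time [4]. We ask whether these two facts extend to dependent streams. The first extends, while the second fails in two standard restricted models of computation.

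We make three contributions.

1. **The cost of outliers.** For centered stationary streams with Lipschitz concentration, we find the minimax rate for the autocovariances up to lag $p$, under a loss capped at one. Replacing whole observation vectors costs $\varepsilon\log(e/\varepsilon)$, whatever $d$ and $p$ are.
2. **Robust GBI and CP detection.** The same contamination term governs a posterior for VARs whose spectral densities are bounded above and below. It also governs an on-line CP test, when the outlier fraction in long windows has a known bound.
3. **A barrier to scalability.** For Gaussian VARs with large $d$ and $p$, low-degree polynomial tests cannot match this accuracy at any fixed polynomial sample size. Statistical query algorithms on windows of length at most $d^{1/8}$ face the same obstacle.

Section 2 constructs the estimator and states its rate, and Section 3 applies it. Section 4 presents the barrier. All proofs are in the Appendix.

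## 2 Robust Inference for Dependent Streams

Outlier propagation is a classical problem in time series [5]. Remedies include robust filters and bounded innovation propagation [6], hard thresholding [7], cellwise methods [8] and deleting a patch after each outlier [9]. Recent finite-sample work treats heavy tails [10, 11] and adversarial corruption of linear dynamical systems [12]. To our knowledge, none of these gives a contamination error that is uniform in both order and dimension.

### 2.1 Streams and outliers

Let $\mathcal P_K$ be the class of centered stationary processes $(X_t)$ in $\mathbb R^d$ such that, for every $n$ and every 1-Lipschitz $g:\mathbb R^{nd}\to\mathbb R$,
$$
\mathbb P\big(|g(X_{1:n})-\mathbb E g(X_{1:n})|\ge u\big)\le 2e^{-u^2/K^2},\qquad u>0. \tag{1}
$$
Write $\Gamma_h=\mathbb E X_{t+h}X_t^\top$, and normalize spectral densities as $f(\lambda)=\sum_h\Gamma_he^{-ih\lambda}$. The class contains every centered stationary Gaussian process with $f\preceq K^2I/2$. For suitable $K$, it also contains bounded linear filters of centered log-Sobolev noise. No VAR is assumed to be correct.

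Our target is $\gamma=(\Gamma_h)_{|h|\le p}$. It lies in the space $\mathcal H$ of sequences $(a_h)_{|h|\le p}$ of $d\times d$ matrices with $a_{-h}=a_h^\top$, normed by $\|a\|^2=\sum_h\|a_h\|_F^2$. This space has dimension at most
$$N=d^2(p+1).$$

We observe $Y_{1:n}$, with outlier fraction $\hat\varepsilon=n^{-1}\#\{t:Y_t\ne X_t\}$. The times and values of the outliers may depend on the whole clean stream. We call $Y$ an *$\varepsilon$-contamination* of $X$ if $\mathbb E\hat\varepsilon\le\varepsilon$. Put
$$\omega(\varepsilon)=\varepsilon\log(e/\varepsilon),\qquad \omega(0)=0.$$
This function is increasing, concave and subadditive on $[0,1]$.

### 2.2 A robust loss for autocovariances

We score a candidate $g\in\mathcal H$ by how much the data must be edited to look typical for $g$. This follows the minimum distance principle [13] and the idea of resilience [14]. Conditions on sums over all small subsets also appear in robust mean testing [15, 16]. The new ingredient is a spectral splitting of each subset.

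Let $p\le n/2$. For a unit vector $a\in\mathcal H$, define symmetric $nd\times nd$ matrices $A$ and $T_g$ through the blocks
$$
A_{st}=\frac{n}{2(n-|s-t|)}\,a_{s-t},\qquad (T_g)_{st}=g_{s-t},\qquad |s-t|\le p,
$$
with all other blocks zero. For $S\subseteq[n]=\{1,\dots,n\}$, let $P_S$ project onto the observations in $S$. Let $\Pi_S$ project onto the eigenvectors of $P_SA^2P_S$ with eigenvalue above one. Set $R_S=P_S-\Pi_S$ and $\Lambda_S=n\,\omega(|S|/n)$.

The *typical set* $\mathcal T(a,g)$ consists of all $x\in\mathbb R^{nd}$ such that, for every $S$,
$$|x^\top Ax-\operatorname{tr}(AT_g)|\le C_0\sqrt n, \tag{2a}$$
$$\|P_SAx\|^2\le C_0\Lambda_S, \tag{2b}$$
$$|x^\top P_SAx-\operatorname{tr}(P_SAT_g)|\le C_0\Lambda_S, \tag{2c}$$
$$\|\Pi_Sx\|^2+\|AR_Sx\|^2\le C_0\Lambda_S, \tag{2d}$$
$$|x^\top R_SAR_Sx-\operatorname{tr}(P_SAP_ST_g)|\le C_0\Lambda_S. \tag{2e}$$
The constant $C_0$ depends only on $K$.

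The splitting removes $d$ and $p$ together. Outliers interact with one another through $A$, whose operator norm can grow with $p$. On the range of $R_S$ this norm is at most one. The remaining directions span at most $|S|$ dimensions, however large $d$ is.

We measure edits by
$$
D(x,y)=\min_{S\subseteq[n]}\Big\{\omega(|S|/n)+n^{-1/2}\|P_{S^c}(x-y)\|\Big\}.
$$
This satisfies the triangle inequality and is at most one. Fix a $1/2$-net $\mathcal N$ of the unit sphere of $\mathcal H$ with $|\mathcal N|\le5^N$, and define
$$
\mathcal L(g\mid y)=\max_{a\in\mathcal N}D\big(y,\mathcal T(a,g)\big),\qquad D(y,\emptyset)=1.
$$
The estimator $\hat\gamma(y)$ minimizes $\mathcal L(\cdot\mid y)$ to within $3/\sqrt n$. The loss is $n^{-1/2}$-Lipschitz in $y$, so $\hat\gamma$ can be taken constant on countably many Borel cells of diameter one. This makes it measurable. It uses $K$ and $p$, but not $\varepsilon$.

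### 2.3 Quantifying the cost of outliers

**Theorem 1.** *Let $K\ge2$, $d\ge1$ and $0\le p\le n/2$.*

*(a) There is a constant $C_K$, depending only on $K$, with the following property. For every $X\in\mathcal P_K$ and $z>0$, with probability at least $1-e^{-z}$ and simultaneously for all $Y$,*
$$
\min\{1,\|\hat\gamma(Y)-\gamma\|\}\le C_K\Big(\sqrt{\tfrac{N+z}{n}}+\omega(\hat\varepsilon)\Big). \tag{3}
$$

*(b) For $0\le\varepsilon\le1/2$, up to constants depending only on $K$,*
$$
\inf_{\tilde\gamma}\ \sup\ \mathbb E\min\{1,\|\tilde\gamma(Y)-\gamma\|\}\ \asymp\ \min\Big\{1,\sqrt{\tfrac{d^2(p+1)}n}+\varepsilon\log\tfrac e\varepsilon\Big\}.
$$
*The supremum runs over $X\in\mathcal P_K$ and their $\varepsilon$-contaminations $Y$.*

The norm sums over all lags and matrix entries without averaging. Thus outliers cost as much for the entire autocovariance sequence as for the variance of one independent scalar sample. The logarithm is necessary over $\mathcal P_K$. We do not claim that it is necessary over the Gaussian subclass.

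## 3 General Bayesian Inference and On-line Changepoint Detection

### 3.1 A robust posterior

Let $\Theta_\kappa$ be the set of stable VAR($p$) parameters $\theta=(\Phi,\Sigma)$ with $\kappa^{-1}I\preceq f_\theta\preceq\kappa I$. Here $\Phi=(\Phi_1,\dots,\Phi_p)$, and $\Sigma$ is the innovation covariance. The function $f_\theta^{-1}$ is a trigonometric polynomial with coefficients $\eta_\theta\in\mathcal H$. The Whittle loss
$$\ell(\theta\mid g)=\tfrac12\big\{\langle\eta_\theta,g\rangle+\log\det\Sigma\big\}$$
depends on the data only through autocovariances $g$. For a prior $\pi$ on $\Theta_\kappa$, we use
$$\pi(d\theta\mid Y)\propto\exp\{-n\,\ell(\theta\mid\hat\gamma(Y))\}\,\pi(d\theta).$$

**Corollary 1.** *In the setting of Theorem 1, suppose $X$ shares its autocovariances up to lag $p$ with some $\theta_*\in\Theta_\kappa$. Let $\mathcal E(\theta)=\ell(\theta\mid\gamma)-\ell(\theta_*\mid\gamma)$. Suppose $r<1$ bounds the right side of (3) and $\pi(\mathcal E\le r^2)\ge e^{-nr^2}$. On the event of Theorem 1(a),*
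$$
\pi\big(\mathcal E(\theta)+\|\Phi-\Phi_*\|_F^2>C_\kappa r^2\mid Y\big)\le e^{-nr^2},
$$
*where $C_\kappa$ depends only on $\kappa$.*

Here $\mathcal E$ is the excess one-step log loss on clean data. The prior mass condition is the usual one from uncontaminated Bayesian theory.

### 3.2 Telling changepoints from outliers

Tang, Chen, Li and Yu [17] study on-line detection of mean changes in contaminated independent data. We use the same standard two-window comparison to detect changes in dynamics.

Let $X_{1:\tau}$ and $X_{\tau+1:\infty}$ follow laws in $\mathcal P_K$ with autocovariances $\gamma$ and $\gamma'$, where $\tau=\infty$ means no change. Suppose every window of length $w\ge w_0$ contains at most $\varepsilon w$ outliers, for known $\varepsilon$ and $w_0\ge\max(1,2p)$. For $\alpha\in(0,1)$, put
$$r(w,t)=C_K\Big(\sqrt{\tfrac{N+\log(4t^3/\alpha)}{w}}+\omega(\varepsilon)\Big).$$
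Declare a CP at the first $t$ for which some $w\in[w_0,t/2]$ has $r(w,t)<1$ and
$$\|\hat\gamma(Y_{1:w})-\hat\gamma(Y_{t-w+1:t})\|>2r(w,t).$$

**Corollary 2.** *Let $\delta=\min\{1,\|\gamma-\gamma'\|\}$. With probability at least $1-\alpha$, no CP is declared up to time $\tau$. On the same event, if $\tau<\infty$, a CP is declared by time $\tau+w$ for any $w\in[w_0,\tau]$ with $4r(w,\tau+w)<\delta$.*

A change with $\delta\ge8C_K\omega(\varepsilon)$ is therefore detected with delay of order $w_0+(N+\log(\tau/\alpha))/\delta^2$, provided this delay is at most $\tau$.

## 4 Limits to Scalability

### 4.1 Low-degree and statistical query lower bounds

The estimator $\hat\gamma$ involves exponentially many directions and subsets. We examine whether this can be avoided in two standard models.

- A *low-degree test* [18] is a polynomial in the data whose mean under the alternative differs from its null mean by many null standard deviations.
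- A *statistical query* algorithm [19, 20] adaptively requests expectations of bounded functions and receives them up to a tolerance. For streams, we let these functions see a window of consecutive observations. This idealizes methods that work with averaged bounded losses and gradients.

Diakonikolas, Kane and Stewart [21] proved query lower bounds by matching moments along a hidden direction, and we use their device. For the mean of independent Gaussian data, the resulting gap in accuracy is logarithmic in $1/\varepsilon$. Temporal dependence produces a gap that is unbounded at fixed $\varepsilon$.

Let $Q_0$ be the law of standard Gaussian white noise in $\mathbb R^d$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, let $\Delta\ge1$, let $q\ge1$ be an integer, and suppose*
$$\min(d,p)\ge(2q\Delta/\varepsilon)^{Cq^2}. \tag{4}$$
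*There are Gaussian VAR($p$) processes $X^v$ and stationary laws $Q_v$, indexed by a random vector $v$, as follows. Each $X^v$ has $\|\Phi\|_F=\Delta$ and $\frac12I\preceq f\preceq\frac32I$. For every $n$, the first $n$ observations under $Q_v$ can be realized as an $\varepsilon$-contamination of $X^v_{1:n}$. Moreover:*

*(a) If $n\le d^q$ and $\varphi$ is a polynomial in $Y_{1:n}$ of degree at most $d^{1/4}$, then*
$$|\mathbb E_v\mathbb E_{Q_v}\varphi-\mathbb E_{Q_0}\varphi|\le2d^{-1/4}\sqrt{\operatorname{Var}_{Q_0}\varphi}.$$

*(b) If $n\le d^{1/8}$ and $\varphi$ is any measurable function of $Y_{1:n}$ with $|\varphi|\le1$, then*
$$\mathbb P_v\big(|\mathbb E_{Q_v}\varphi-\mathbb E_{Q_0}\varphi|>d^{-q/2}\big)\le\exp(-d^{1/4}/8).$$

The contamination mechanism is fixed, and $\varphi$ may be tailored to it. Only $v$ is unknown.

To see the gap, fix a small $\varepsilon$ and take $p=d$. By Theorem 1, about $d^3/\varepsilon^2$ observations give error $O(\omega(\varepsilon))$, which separates $Q_v$ from $Q_0$. By Theorem 2(a), low-degree tests fail with $d^q$ observations for every fixed $q$. They fail even when $\Delta$ is as large as $\varepsilon d^{1/(Cq^2)}/(2q)$. Prepending independent white noise leaves the likelihood ratio unchanged, so the bound also covers a CP at a known time.

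For part (b), take $d=p^{10}$, so that windows may be much longer than the lag order. Suppose an algorithm makes at most $\frac12\exp(d^{1/4}/8)$ queries of tolerance $d^{-q/2}$. The white noise answers to all of them are then valid for at least half of the values of $v$. The algorithm therefore cannot guarantee coefficient error below $\Delta/2$.

### 4.2 How the outliers hide

Regard time points as vertices of a graph, with an edge wherever the VAR creates a correlation. An outlier controls its own end of every incident edge, much as in node corruption of random graphs [22].

Give each vertex an independent mean-zero multiplier that equals one except at outliers. Multiply each edge correlation by the multipliers of its endpoints. Correlations between clean observations are unchanged, but every moment indexed by a tree vanishes, because a tree has a leaf.

Moments indexed by graphs with cycles remain. Stationarity makes cycles unavoidable, since $t$, $t+h$, $t+h+h'$ and $t+h'$ always form one. We choose the lags so that short cycles are scarce, and cancel their moments exactly by a small change of measure. This change costs very few further outliers.

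## 5 Conclusion

For stationary streams with Lipschitz concentration, outlier propagation is not a statistical obstacle. The optimal contamination error is independent of order and dimension, and it carries over to GBI and on-line CP detection. Propagation does create a computational obstacle for low-degree tests and statistical queries, even in well-conditioned Gaussian VARs.

Theorem 2 concerns these two restricted models and is not a lower bound against all polynomial-time algorithms. Its adversary also uses future observations. We leave open the best exponent of $\min(d,p)$ at a given polynomial cost, and whether the barrier persists for causal outliers.

## References

[1] J. Knoblauch, J. Jewson, T. Damoulas. Doubly robust Bayesian inference for non-stationary streaming data with β-divergences. NeurIPS, 2018.

[2] P. Bissiri, C. Holmes, S. Walker. A general framework for updating belief distributions. JRSS B, 2016.

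[3] M. Altamirano, F.-X. Briol, J. Knoblauch. Robust and scalable Bayesian online changepoint detection. ICML, 2023.

[4] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[5] R. D. Martin, V. Yohai. Influence functionals for time series. Ann. Statist., 1986.

[6] N. Muler, D. Peña, V. Yohai. Robust estimation for ARMA models. Ann. Statist., 2009.

[7] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Efficient and consistent robust time series analysis. arXiv:1607.00146.

[8] J. Raymaekers, P. Rousseeuw. Challenges of cellwise outliers. arXiv:2302.02156.

[9] Y. Yang, R. Sandberg. Subsample-based estimation under dynamic contamination. arXiv:2604.17676.

[10] D. Wang, R. Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. Ann. Statist., 2023.

[11] H. Xu, S. Guerrier, R. Li, Y. Ke. On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

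[12] A. K. Ruwanpathirana, H. Tyagi. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

[13] D. Donoho, R. Liu. The "automatic" robustness of minimum distance functionals. Ann. Statist., 1988.

[14] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[15] S. Narayanan. Private high-dimensional hypothesis testing. COLT, 2022.

[16] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273.

[17] E. Y. N. Tang, Y. Chen, M. Li, Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

[18] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[19] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

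[20] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[21] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[22] J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. COLT, 2022.

[23] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. Electron. Commun. Probab., 2015.

[24] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[25] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] A. Scott, A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys., 2005.

# Appendix

## A Proof of Theorem 1

Constants in this section depend only on $K$. By (1), the covariance matrix $\Omega$ of $X=X_{1:n}$ has $\|\Omega\|_{\rm op}\le C$. We use the Hanson–Wright inequality of [23]: for a centered vector satisfying (1) and any matrix $M$,
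$$
\mathbb P\big(|X^\top MX-\operatorname{tr}(M\Omega)|\ge u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|M\|_F^2},\frac u{\|M\|_{\rm op}}\Big\}\Big). \tag{5}
$$

Since $p\le n/2$, every block row of $A$ has Frobenius norm at most one. Hence $\operatorname{tr}(P_SA^2P_S)\le|S|$, and
$$
\|AP_S\|_F^2\le|S|,\qquad\operatorname{rank}\Pi_S\le|S|,\qquad\|AR_S\|_{\rm op}\le1. \tag{6}
$$
Also $|S|\le\Lambda_S\le n$.

### A.1 Clean streams are typical

**Lemma 1.** *If $C_0$ is large enough, then $\mathbb P(X\in\mathcal T(a,\gamma))\ge1/2$ for every unit vector $a$.*

*Proof.* The matrices $A$, $P_SA$ and $P_SAP_S$ are banded, so their traces against $\Omega$ and $T_\gamma$ agree. We show that each of the five conditions fails with probability at most $1/10$.

Condition (2a) follows from (5), because $\|A\|_{\rm op}\le\|A\|_F\le\sqrt n$.

For (2b), put $Z_t=\|P_{\{t\}}AX\|^2$. For (2c), put $Z_t=|X^\top P_{\{t\}}AX-\operatorname{tr}(P_{\{t\}}A\Omega)|$. In both cases (5) and (6) give $\mathbb Ee^{Z_t/C}\le2$. By Markov's inequality, $\sum_te^{Z_t/C}\le20n$ with probability at least $9/10$. On this event, Jensen's inequality gives, for every nonempty $S$,
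$$\sum_{t\in S}Z_t\le C|S|\log(20n/|S|)\le C'\Lambda_S.$$

For (2d) and (2e), consider the matrices $\Pi_S+R_SA^2R_S$ and $R_SAR_S$. Each has operator norm at most one and squared Frobenius norm at most $2|S|$. By (5), its quadratic form deviates from its mean by more than $C'\Lambda_S$ with probability at most $2e^{-cC'\Lambda_S}$. There are at most $e^{\Lambda_S}$ sets of size $|S|$, and $\Lambda_S\ge|S|$. For large $C'$, a union bound therefore covers all nonempty $S$.

It remains to check the means. The first matrix is positive semidefinite with trace at most $2|S|$, so its form has mean at most $C|S|$. For the second,
$$P_SAP_S-R_SAR_S=\Pi_SAP_S+R_SA\Pi_S.$$
The right side has nuclear norm at most $2\|\Pi_S\|_F\|AP_S\|_F\le2|S|$. Thus the mean differs from $\operatorname{tr}(P_SAP_ST_\gamma)$ by at most $C|S|$. ∎

### A.2 Typical sets are separated

**Lemma 2.** *Let $x\in\mathcal T(a,g)$ and $x'\in\mathcal T(a,g')$, with $\langle a,g'-g\rangle\ge\frac12\|g'-g\|$. Then*
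$$\min\{1,\|g'-g\|\}\le C\big(D(x,x')+n^{-1/2}\big).$$

*Proof.* Let $S$ attain $D(x,x')$, and drop the subscript $S$. If $|S|>n/16$, then $D(x,x')\ge1/16$ and there is nothing to prove. So assume $|S|\le n/16$. Put $u=(I-P)(x'-x)$, so that $nD(x,x')=\Lambda+\sqrt n\|u\|$.

Consider the quadratic form $W(x)=\langle(I-R)x,A(I-R)x\rangle$. Expanding with $R=P-\Pi$ gives
$$W(x)=x^\top Ax-2x^\top PAx+2\langle\Pi x,PAx\rangle+x^\top RARx.$$
By (2b) and (2d), the third term is $O(\Lambda)$. Applying (2a), (2c) and (2e) to the other terms yields
$$W(x)=\operatorname{tr}\big((I-P)A(I-P)T_g\big)+O(\Lambda+\sqrt n). \tag{7}$$
The same holds for $x'$ and $g'$.

Next we compare $W(x)$ and $W(x')$ directly. Put $w=x+x'$. Since $(I-R)(x'-x)=u+\Pi(x'-x)$,
$$
W(x')-W(x)=\langle u,Aw\rangle+\langle\Pi(x'-x),PAw\rangle-\langle u+\Pi(x'-x),ARw\rangle.
$$
Condition (2b) for the set $[n]$ gives $\|Aw\|\le C\sqrt n$. Conditions (2b) and (2d) bound each of $\|PAw\|$, $\|ARw\|$ and $\|\Pi(x'-x)\|$ by $C\sqrt\Lambda$. Therefore $|W(x')-W(x)|\le C(\sqrt n\|u\|+\Lambda)$.

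Write $\delta=g'-g$. Combining the last bound with (7),
$$
\Big|\sum_{s,t\notin S,\ |s-t|\le p}\langle A_{st},\delta_{s-t}\rangle\Big|\le Cn\big(D(x,x')+n^{-1/2}\big). \tag{8}
$$
Without the restriction $s,t\notin S$, the sum equals $\frac n2\langle a,\delta\rangle\ge n\|\delta\|/4$. At each lag, at most $2|S|$ pairs meet $S$. These pairs contribute at most
$$2|S|\sum_h\|a_h\|_F\|\delta_h\|_F\le n\|\delta\|/8.$$
The left side of (8) is thus at least $n\|\delta\|/8$. ∎

### A.3 The upper bounds

The Euclidean distance to $\mathcal T(a,\gamma)$ is 1-Lipschitz. By Lemma 1 it vanishes at $X$ with probability at least $1/2$, so by (1) its mean is at most $C$. Apply (1) again and take a union bound over $\mathcal N$. With probability at least $1-e^{-z}$, all these distances are at most $C\sqrt{N+z}$. Since $D(X,Y)\le\omega(\hat\varepsilon)$, on this event
$$\mathcal L(\gamma\mid Y)\le C\sqrt{(N+z)/n}+\omega(\hat\varepsilon)\quad\text{for all }Y.$$

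Choose $a\in\mathcal N$ with $\langle a,\hat\gamma-\gamma\rangle\ge\frac12\|\hat\gamma-\gamma\|$. Lemma 2 and the triangle inequality give
$$\min\{1,\|\hat\gamma-\gamma\|\}\le C\big(\mathcal L(\gamma\mid Y)+\mathcal L(\hat\gamma\mid Y)+n^{-1/2}\big).$$
This also holds when $\mathcal T(a,\hat\gamma)$ is empty, since the loss is then one. As $\mathcal L(\hat\gamma\mid Y)\le\mathcal L(\gamma\mid Y)+3/\sqrt n$, part (a) follows. Integrating over $z$ and using $\mathbb E\omega(\hat\varepsilon)\le\omega(\varepsilon)$ gives the upper bound in (b).

### A.4 The lower bounds

*Contamination term.* Let $0<\varepsilon\le1/2$, let $Z$ be standard normal, and choose $t$ with $\mathbb P(|Z|>t)=\varepsilon$. Let $\nu$ have density $(1+\mathbf 1\{|x|>t\})/(1+\varepsilon)$ relative to the law of $Z$. Replace the first coordinate of white noise by independent draws from $\nu$.

The density of $\nu$ varies by a factor of two. By the Holley–Stroock perturbation lemma and tensorization, the new stream has log-Sobolev constant at most twice the Gaussian one. Herbst's argument then gives (1) with $K=2$ [24, Ch. 5].

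The law $\nu$ is within total variation $\varepsilon$ of the standard normal. The new stream is therefore both a clean member of $\mathcal P_K$ and an $\varepsilon$-contamination of white noise. By Mills' inequality, the two variances differ by
$$\frac\varepsilon{1+\varepsilon}\big(\mathbb E[Z^2\mid|Z|>t]-1\big)\ge\frac{\varepsilon t^2}{1+\varepsilon}\ge c\,\omega(\varepsilon).$$
Every estimator thus has risk at least $c'\omega(\varepsilon)$ under one of the two explanations.

*Sampling term.* Put $\bar p=p+1$. For $j$ modulo $\bar p$, define the Fejér kernels
$$F_j(\lambda)=\frac1{\bar p}\sum_{|h|\le p}\Big(1-\frac{|h|}{\bar p}\Big)e^{ih(2\pi j/\bar p-\lambda)}.$$
They are nonnegative and sum to one. Take real symmetric matrices $M_j=M_{-j}$ with entries $\pm\delta/d$, where $\delta\le1/2$. There are at least $N/4$ free signs.

The function $f=I+\sum_jM_jF_j$ is real and even, with eigenvalues in $[1/2,3/2]$. It defines a Gaussian member of $\mathcal P_K$ whose autocovariances vanish beyond lag $p$. The squared Fejér weights at lags $h$ and $h-\bar p$ sum to a number in $[1/2,1]$. For two choices of signs, the discrete Parseval identity therefore gives
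$$\frac1{2\bar p}\sum_j\|M_j-M_j'\|_F^2\le\|\gamma-\gamma'\|^2\le\frac1{\bar p}\sum_j\|M_j-M'_j\|_F^2.$$

The Varshamov–Gilbert bound supplies $e^{cN}$ choices with mutual distances in $[c\delta,2\delta]$. Their Kullback–Leibler divergences on $n$ observations are at most $C\|\Omega-\Omega'\|_F^2\le C'n\delta^2$. Take $\delta=c'\min\{1,\sqrt{N/n}\}$ with $c'$ small. Fano's inequality, or a two-point comparison when $N$ is bounded, gives risk at least $c''\delta$ [25, Ch. 2]. The larger of the two lower bounds proves (b). ∎

## B Proofs of the Corollaries

**Corollary 1.** By Parseval's identity and the Szegő formula $\log\det\Sigma=\frac1{2\pi}\int\log\det f_\theta$,
$$\mathcal E(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\big\{\operatorname{tr}(f_\theta^{-1}f_*)-d-\log\det(f_\theta^{-1}f_*)\big\}\,d\lambda.$$
The eigenvalues of $f_*^{1/2}f_\theta^{-1}f_*^{1/2}$ lie in $[\kappa^{-2},\kappa^2]$. On this interval, $x-1-\log x\ge(x-1)^2/(2\kappa^4)$. Hence $\mathcal E(\theta)\ge\|\eta_\theta-\eta_*\|^2/(4\kappa^6)$.

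Up to a constant, $\ell(\theta\mid\gamma)$ is also the expected Gaussian log loss of one-step prediction. Let $G\succeq\kappa^{-1}I$ be the covariance of the $p$ lagged observations. Since $\Sigma\preceq\kappa I$,
$$\mathcal E(\theta)\ge\tfrac12\operatorname{tr}\big(\Sigma^{-1}(\Phi-\Phi_*)G(\Phi-\Phi_*)^\top\big)\ge\|\Phi-\Phi_*\|_F^2/(2\kappa^2).$$

On the event of Theorem 1(a), we have $\|\hat\gamma-\gamma\|\le r$. Thus
$$\big|\ell(\theta\mid\hat\gamma)-\ell(\theta_*\mid\hat\gamma)-\mathcal E(\theta)\big|\le\kappa^3r\sqrt{\mathcal E(\theta)}\le\tfrac12\mathcal E(\theta)+\tfrac12\kappa^6r^2.$$
Subtract $\ell(\theta_*\mid\hat\gamma)$ from the loss. The posterior normalizer is then at least $\exp\{-nr^2(5+\kappa^6)/2\}$. The unnormalized mass of $\{\mathcal E>Mr^2\}$ is at most $\exp\{-nr^2(M-\kappa^6)/2\}$. Taking $M=7+2\kappa^6$ proves the claim. ∎

**Corollary 2.** For each pair $(t,w)$, apply Theorem 1(a) with $z=\log(4t^3/\alpha)$ to each of the two windows that lies within one regime. The total failure probability is at most $\sum_tt\cdot\alpha/(4t^3)<\alpha$. Otherwise, each such estimate is within $r(w,t)$ of its target whenever $r(w,t)<1$. Up to time $\tau$, the two estimates then differ by at most $2r(w,t)$. At $t=\tau+w$, they differ by at least $\delta-2r(w,t)>2r(w,t)$. ∎

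## C Proof of Theorem 2

All constants in this section are absolute. Put
$$
R=\frac{2q\Delta}\varepsilon,\quad k=2q,\quad L=\frac{C_1\Delta}\varepsilon,\quad B=4L^2,\quad\bar\mu=\frac{4\Delta}{\varepsilon^2},\quad m=\lceil R^{C_2q}\rceil,\quad\rho=\frac\Delta{\sqrt m},
$$
and $\zeta=k(2B\bar\mu k^3)^k/m$. We choose $C_1$ large, then $C_2$, and finally the constant $C$ in (4). The numerator of $\zeta$ is $R^{O(q)}$, with an exponent independent of $C_2$. For any prescribed small constant $c_0$, we can therefore ensure
$$
B\Big(\frac{\bar\mu}{\sqrt m}+\zeta\Big)\le\frac12,\qquad\frac{\Delta^2}{\sqrt m}+\frac\Delta L+\sqrt m\,\zeta\le c_0\varepsilon, \tag{9}
$$
$$
p>k(2m)^k,\qquad16m^3B^2\le d^{1/4},\qquad m\le d^{1/16}. \tag{10}
$$
In particular, $\rho\le1/2$.

### C.1 The clean processes

Choose a set $H\subseteq\{1,\dots,p\}$ of $m$ lags such that, for integers $c_h$,
$$\sum_{h\in H}c_hh=0\ \text{ and }\ \sum_{h\in H}|c_h|\le k\quad\Longrightarrow\quad\text{all }c_h=0. \tag{11}$$
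This can be done greedily. A new lag is forbidden only if one of its first $k$ multiples is a signed sum of at most $k$ earlier lags. This excludes at most $k(2m)^k<p$ values.

Let $d_0=\lfloor d/(2m)\rfloor\ge d/(4m)$, and let $v$ be uniform on the unit sphere of $\mathbb R^{d_0}$. The vector $X^v_t$ consists of blocks $U_{t,h},V_{t,h}\in\mathbb R^{d_0}$ for $h\in H$, padded with white noise. They satisfy
$$V_{t,h}=\rho\,vv^\top U_{t-h,h}+(I-\rho^2vv^\top)^{1/2}W_{t,h},$$
where all $U_{t,h}$ and $W_{t,h}$ are independent and standard normal. This is a Gaussian VAR($p$), and it is stable because $\Phi_h\Phi_{h'}=0$ for all $h,h'$. It has $\|\Phi\|_F^2=m\rho^2=\Delta^2$, and its spectral density has eigenvalues in $\{1-\rho,1,1+\rho\}$.

Let $E$ be the set of edges $e=\{s,t\}\subseteq[n]$ with $t-s\in H$. For such an edge, with lag $h=t-s$, put
$$a_e=v^\top U_{s,h},\qquad b_e=v^\top V_{t,h}.$$
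Different edges use different blocks. Under the law of $X^v_{1:n}$, the pairs $(a_e,b_e)$ are independent standard bivariate normals with correlation $\rho$. All orthogonal coordinates are independent standard normals.

Let $\psi$ be the identity function clipped at $\pm L$ and rescaled to have unit norm in Gaussian $L^2$. Clipping changes the identity by at most $\sqrt3/L$ in this norm. So $\psi$ is odd, $|\psi|\le2L$ and $\|\psi-\mathrm{id}\|_2\le4/L$. Put
$$\chi_e=\psi(a_e)\psi(b_e),\qquad\chi^F=\prod_{e\in F}\chi_e.$$
Then $|\chi_e|\le B$, and the functions $\chi^F$, $F\subseteq E$, are orthonormal under $Q_0$.

### C.2 Weights that cancel cycles

Let $\xi_t$ be independent, equal to $1$ with probability $1-\varepsilon/2$ and to $1-2/\varepsilon$ otherwise. Then $\mathbb E\xi_t=0$. For $e=\{s,t\}$, put $\mu_e=\rho\xi_s\xi_t$, so that $|\mu_e|\le\bar\mu/\sqrt m$.

Define $u$ on nonempty edge sets recursively by
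$$\mathbf 1\{F\text{ is a forest}\}=\sum_{\sigma}\prod_{F'\in\sigma}u(F'), \tag{12}$$
where $\sigma$ runs over the partitions of $F$. Thus $u=1$ on single edges. Möbius inversion gives $|u(F)|\le\sum_\sigma(|\sigma|-1)!\le|F|^{|F|}$. Set
$$
J_F=u(F)\,\mathbf 1\{|F|\le k\}\prod_{e\in F}\mu_e,\qquad M_\xi(F)=\sum_\sigma\prod_{F'\in\sigma}J_{F'},\qquad M(F)=\mathbb E_\xi M_\xi(F),
$$
with $M_\xi(\emptyset)=1$.

**Lemma 3.**

*(i) For every edge $e$, we have $\sum_{F\ni e,\,|F|\ge2}|J_F|(2B)^{|F|}\le\zeta$.*

*(ii) If some connected component of $F$ has between $1$ and $k$ edges, then $M(F)=0$.*

*Proof.* Suppose $F=F_1\sqcup F_2$, both parts are nonempty, and every cycle of $F$ lies in one part. The forest indicator then factorizes across the two parts on all subsets of $F$. Setting $u$ to zero on subsets that meet both parts, and leaving it unchanged otherwise, solves (12). By uniqueness, $u(F)=0$. Hence, if $|F|\ge2$ and $u(F)\ne0$, then $F$ is connected and each of its edges lies on a cycle.

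(i) Let such a set $F$ contain $e$ and have $j\le k$ edges. The signed lags around a cycle sum to zero. By (11), each lag in a cycle therefore occurs at least twice. So $F$ uses at most $j/2$ distinct lags, one of which is the lag of $e$. The other lags can be listed in at most $m^{j/2-1}$ ways.

With these lags fixed, every vertex has degree at most $j$. Growing $F$ from $e$ one edge at a time gives at most $j^{2j}$ possibilities. The sum is thus at most
$$\sum_{j=2}^km^{j/2-1}j^{2j}j^j\Big(\frac{2B\bar\mu}{\sqrt m}\Big)^j\le\zeta.$$

(ii) The weights $J$ vanish on disconnected sets, so $M_\xi$ factorizes over components. Different components involve different $\xi_t$, so $M$ factorizes too. For a component $F'$ with at most $k$ edges, (12) gives
$$M_\xi(F')=\mathbf 1\{F'\text{ is a tree}\}\prod_{e\in F'}\mu_e.$$
If $F'$ is a tree, the multiplier of a leaf appears exactly once in the product. In either case $M(F')=0$. ∎

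### C.3 The contaminated law

For $E'\subseteq E$, put $Z(E')=\sum_{F\subseteq E'}M_\xi(F)\chi^F$. We prove positivity by the induction used for polymer models and the Lovász local lemma [26].

**Lemma 4.** *Every $Z(E')$ is positive. For $e\notin E'$,*
$$\frac{Z(E'\cup\{e\})}{Z(E')}=1+(\mu_e+\delta_e)\chi_e\in\big[\tfrac12,\tfrac32\big], \tag{13}$$
*where $|\delta_e|\le\zeta$, and $\delta_e$ depends only on $\xi$ and the variables of the edges in $E'$.*

*Proof.* We use induction on $|E'|$, starting from $Z(\emptyset)=1$. Separating the block of the partition that contains $e$ gives
$$Z(E'\cup\{e\})=Z(E')+\sum_{e\in F\subseteq E'\cup\{e\}}J_F\,\chi^F\,Z(E'\setminus F).$$
The term $F=\{e\}$ equals $\mu_e\chi_eZ(E')$. By induction, $0<Z(E'\setminus F)/Z(E')\le2^{|F|-1}$. By Lemma 3(i), the other terms sum to $\delta_e\chi_eZ(E')$ with $|\delta_e|\le\zeta$. The range in (13) follows from (9). ∎

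Order the edges by their later endpoint. Then $Z(E)$ is a product of the factors (13). Since $\psi$ is odd, each factor integrates to one over $b_e$. So $Z(E)$ is a probability density relative to $Q_0$. Define $Q_v$ on $n$ observations by the density
$$G_v=\mathbb E_\xi Z(E)=\sum_{F\subseteq E}M(F)\chi^F. \tag{14}$$

The coefficients $M(F)$ are translation invariant and depend on neither $v$ nor $n$. Integrating out the first or last observation deletes exactly the terms with an edge at that time. The densities (14) therefore define a stationary law. Orthonormality and (13) also give
$$|M(F)|=|\mathbb E_{Q_v}\chi^F|\le B^{|F|},\qquad G_v\le e^{mn}. \tag{15}$$

### C.4 The coupling

**Lemma 5.** *There is a coupling of $X^v_{1:n}$ and $Y_{1:n}\sim Q_v$ with $\mathbb P(Y_t\ne X^v_t)\le\varepsilon$ for every $t$.*

*Proof.* Condition on $\xi$, and let $S_0=\{t:\xi_t\ne1\}$. Call an edge *ordinary* if its earlier endpoint lies outside $S_0$.

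The two streams share all coordinates orthogonal to the edge variables. They also share $a_e$ for every ordinary edge. These variables are independent standard normals under both laws. We generate the remaining variables in steps $t=1,\dots,n$, where step $t$ treats the at most $m$ edges with later endpoint $t$. The stream $Y$ uses the successive conditional densities (13).

If $t\in S_0$, we couple this step arbitrarily. Suppose $t\notin S_0$. For an ordinary edge, $\mu_e=\rho$. The clean conditional density of $b_e$, relative to the standard normal, is the Mehler kernel
$$\mathcal M(a,b)=\sum_{j\ge0}\rho^jh_j(a)h_j(b),$$
where $h_j$ are the orthonormal Hermite polynomials. For any other edge, $b_e$ is standard normal under both laws, given the shared variables and earlier edges. For $Y$, this follows by integrating (13) over $a_e$.

Consider an auxiliary law for step $t$ that uses $\mathcal M$ on ordinary edges and (13) on the others. Under it, the vector $(b_e)$ has exactly its clean conditional law. We bound the Kullback–Leibler divergence of this auxiliary law from the step law of $Y$ by the chain rule. Only ordinary edges contribute. Divergence is at most $\chi^2$-divergence, and (13) is at least $1/2$. Each ordinary edge therefore contributes at most
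$$2\,\mathbb E_b\big(\mathcal M-1-(\rho+\delta_e)\chi_e\big)^2\le4\,\mathbb E_b(\mathcal M-1-\rho\chi_e)^2+4\zeta^2\psi(a_e)^2.$$
The right side depends only on the shared variable $a_e$. In Gaussian $L^2$ of both variables,
$$\|\mathcal M-1-\rho\chi_e\|_2\le\|\mathcal M-1-\rho ab\|_2+\rho\|ab-\chi_e\|_2\le2\rho^2+8\rho/L.$$
The expected divergence at step $t$ is thus at most $C'(\Delta^4/m+\Delta^2/L^2+m\zeta^2)$.

Couple the two vectors $(b_e)$ maximally. By Pinsker's inequality and (9), with $c_0$ small, they differ with probability at most $\varepsilon/2$. Each stream then draws its unshared $a_e$ from its own conditional law. This preserves both marginal laws.

All unshared variables $a_e$ belong to times in $S_0$. Hence $Y_t=X^v_t$ unless $t\in S_0$ or the coupling at step $t$ fails. The total probability is at most $\varepsilon$. ∎

### C.5 Indistinguishability

We now write $\chi^F_v$ to display the direction, and take inner products in $L^2(Q_0)$. For standard normals $Z,Z'$ with correlation $c$, the Hermite expansion gives $|\mathbb E\psi(Z)\psi(Z')|\le|c|$. Therefore
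$$0\le\langle\chi^F_v,\chi^F_{v'}\rangle\le(v^\top v')^{2|F|}. \tag{16}$$
The function $\chi^F_v$ is odd in each of its $2|F|$ blocks. It follows that $\chi^F_v$ is orthogonal to all polynomials of degree below $2|F|$. It also follows that $\chi^F_v\perp\chi^{F'}_{v'}$ for $F\ne F'$. This orthogonality survives projection onto polynomials of bounded degree, because that projection commutes with sign changes.

Put $s=d^{1/4}/d_0$. By (10), $4m^2B^2s\le d^{-1/2}$. A connected set of $j$ edges is traced by a closed walk of length $2j$, so there are at most $n(2m)^{2j}$ such sets. Every $F$ is determined by its components. For $n\le d^q$, Lemma 3(ii) and (15) give
$$
\sum_{F\ne\emptyset}M(F)^2s^{|F|}\le\exp\Big(n\sum_{j>2q}(4m^2B^2s)^j\Big)-1\le4n\,d^{-q-1/2}. \tag{17}
$$

*Proof of (a).* For independent $v,v'$ and $j\le d^{1/4}$,
$$\mathbb E(v^\top v')^{2j}\le(2j-1)!!/d_0^{\,j}\le s^j.$$
Project $\mathbb E_vG_v-1$ onto polynomials of degree at most $d^{1/4}$. By orthogonality, (16) and (17), the squared norm of this projection is at most
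$$\sum_{1\le|F|\le d^{1/4}}M(F)^2\,\mathbb E_{v,v'}\langle\chi^F_v,\chi^F_{v'}\rangle\le4d^{-1/2}.$$
Taking the inner product with $\varphi-\mathbb E_{Q_0}\varphi$ and applying Cauchy–Schwarz proves (a).

*Proof of (b).* We use the pairwise correlation argument of [20]. Let $n\le d^{1/8}$. If $(v^\top v')^2\le s$, then (16) and (17) give
$$\langle G_v-1,G_{v'}-1\rangle\le d^{-q}/2.$$
For all other pairs, (15) bounds this inner product by $e^{mn}$. By concentration on the sphere, those pairs have probability at most $2e^{-d_0s/2}=2e^{-d^{1/4}/2}$.

Let $\mathcal A$ be the set of $v$ with $\mathbb E_{Q_v}\varphi-\mathbb E_{Q_0}\varphi>d^{-q/2}$, and let $\alpha$ be its probability. Since $|\varphi|\le1$,
$$\alpha^2d^{-q}\le\big\|\mathbb E_v[\mathbf 1_{\mathcal A}(v)(G_v-1)]\big\|_2^2\le\tfrac12\alpha^2d^{-q}+2e^{mn-d^{1/4}/2}.$$
We have $mn\le d^{3/16}$ by (10), and $q\le\sqrt{\log d}$ by (4). For $C$ large enough, it follows that $\alpha\le\frac12\exp(-d^{1/4}/8)$. Applying the same argument to $-\varphi$ proves (b). ∎
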